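# Buffering the probability of exceedance one stage at a time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimizing the buffered probability of exceedance (bPOE) is a convex way of holding down the probability of failure in a multistage stochastic program. But bPOE ignores the order in which uncertainty is resolved. We determine, for finite scenario trees, how much of the buffer can be removed by using that order. The answer is a *sequentially buffered* probability, sPOE. It is the lower envelope of all quasi-convex upper bounds on probability of exceedance that depend only on the nested distribution of the cost. It equals bPOE for one stage, but with two stages it can be near 0 while bPOE is near 1. Although not quasi-convex, it can be minimized in convex problems with compact constraints, up to an additive error ε and a threshold shift δ, through finitely many convex programs that decompose by scenario. For linear problems with ε and the number of stages fixed, the time is polynomial in the size of the explicitly listed problem and in the ratio of a cost bound to δ. Unless P = NP, no function of the nested distribution that falls below sPOE at even one rational-valued cost can serve as such a guarantee on the probability of exceedance.

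**Keywords** Multistage stochastic programming · Buffered probability of exceedance · Nested distributions · Bicausal couplings · Progressive hedging · Hardness of approximation

**Mathematics Subject Classification** 90C15 · 90C60

## 1 Introduction

The probability of exceedance $\mathrm{POE}_\tau(X)=\mathrm{prob}\{X>\tau\}$ of a cost $X$ is a natural thing to keep small, but optimizing with it is NP-hard even in linear models with finitely many scenarios [12]. A successful remedy has been to add a buffer [13,19]. Write $\mathrm{CVaR}_{1-p}(X)$ for the mean of the upper tail of $X$ having probability $p$. For $X$ with finitely many values, the buffered probability of exceedance is

$$\mathrm{bPOE}_\tau(X)=\sup\{p\in(0,1]\mid \mathrm{CVaR}_{1-p}(X)>\tau\},\qquad \sup\emptyset=0. \tag{1.1}$$

According to [13,15],

$$\mathrm{bPOE}_\tau(X)=\min_{\lambda\ge0}E\big[\max\{0,1+\lambda(X-\tau)\}\big]\quad\text{when }\tau\ne\max X. \tag{1.2}$$

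Rockafellar and Uryasev [20] made $\lambda$ a first-stage decision and changed variables so that the bPOE of a terminal cost could be minimized by progressive hedging. The resulting policy fails with probability at most the minimum of bPOE over all policies.

There is reason to think this guarantee is final. Mafusalov and Uryasev [13] identified bPOE as the smallest quasi-convex law-invariant upper bound on POE, and a related optimality property of CVaR appears in [14]. But the model in [20] has $N$ stages, and (1.2) takes no notice of them. A cost on a scenario tree has a *nested* distribution [16], which also records how knowledge of the cost accumulates. Whether a nested treatment of exceedance probabilities makes sense was doubted in [20] and left aside. We ask a definite question in that direction.

*If a bound on the probability of failure may depend on the nested distribution, how small can it be while still allowing efficient optimization?*

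Imagine an observer who receives, at each stage, partial news about the outcome of that stage, with no chance of looking ahead or of reexamining earlier stages. Define $\mathrm{sPOE}_\tau(Y)$ as the supremum, over such observers, of the probability that the final estimate of $Y$ exceeds $\tau$. For finite trees we prove the following.

- sPOE is the lower envelope of the quasi-convex upper bounds on POE that depend only on the nested distribution (Theorem 1).
- Up to an error $\varepsilon$ in probability and a shift $\delta$ in the threshold, sPOE obeys an extension of (1.2) with finitely many multipliers (Theorem 2). For two stages there is an exact formula in which $\lambda$ becomes a function of the tail probability (Theorem 5).
- With those tolerances, sPOE can be minimized in convex problems with compact constraints. For linear problems with $N$, $\varepsilon$, $\delta$ and a cost bound fixed, this takes polynomial time (Theorem 3).
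- Unless P = NP, the resulting guarantee on POE cannot be improved at any rational nested distribution (Theorem 4 and its corollary).

For $N=1$, sPOE is bPOE. Our concern is with $N\ge2$, where the two separate. In an example with two stages and four scenarios, minimizing bPOE leads to failure with probability $0.9802$, whereas minimizing sPOE leads to failure with probability $0.0001$. For normalized sums of many i.i.d. costs, the ratio of sPOE to POE tends to exactly 2 at every positive threshold.

Several of the tools are borrowed. Bicausal couplings, with their gluing and duality, come from [2,3,17]. Convex functionals of the nested distribution appear in [4], and the time-consistent risk measures depending only on it are characterized in [5]. The observer's problem for $N=1$ is one of Bayesian persuasion [9], and the linear program behind our two-stage formula is of the kind studied in [10]. The hardness proof uses the relaxation of two-prover games to probability vectors, as in [6]. To our knowledge, sPOE and the results about it are new.

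Section 2 supplies the background. Section 3 develops sPOE and its minimization, Sect. 4 proves the matching hardness, and Sect. 5 contains explicit calculations. Like bPOE, sPOE judges a policy from the initial time, and we make no claim of time consistency. The constants in the general algorithm grow very rapidly with $N$, and we have not tested it numerically.

## 2 Background in scenario trees and nested distributions

A *tree* is a finite set $\Xi$ of scenarios $\xi=(\xi_1,\dots,\xi_N)$ with rational probabilities $\pi(\xi)>0$. We write $\xi_{[k]}=(\xi_1,\dots,\xi_k)$ and use $\pi$ for the probabilities and transition probabilities of every tree.

As in [20], a policy $x(\cdot)=(x_1(\cdot),\dots,x_N(\cdot))$ belongs to $\mathcal N$ if each $x_k(\xi)$ depends only on $\xi_{[k-1]}$, and to $\mathcal C$ if $x(\xi)\in C(\xi)$ for all $\xi$. Its cost is

$$X_f(x(\cdot)):\ \xi\mapsto f(x(\xi),\xi).$$

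Throughout, the sets $C(\xi)$ are compact and convex, $\mathcal C\cap\mathcal N\neq\emptyset$, and the functions $f(\cdot,\xi)$ are finite and convex. The problem is *linear* if the $C(\xi)$ are given by rational linear inequalities and the $f(\cdot,\xi)$ are rational affine functions. Its size is the length of these data with all scenarios listed.

Let $\Xi$ and $H$ be $N$-stage trees. A probability measure $\gamma$ on the pairs $(\xi,\eta)\in\Xi\times H$ is a *bicausal coupling* if, for $k=1,\dots,N$,

$$\begin{aligned}
\gamma(\xi_{[k]},\eta_{[k-1]})&=\pi(\xi_k\mid\xi_{[k-1]})\,\gamma(\xi_{[k-1]},\eta_{[k-1]}),\\
\gamma(\xi_{[k-1]},\eta_{[k]})&=\pi(\eta_k\mid\eta_{[k-1]})\,\gamma(\xi_{[k-1]},\eta_{[k-1]}).
\end{aligned}\tag{2.1}$$

Thus each process keeps its own transition law when both histories are known. These couplings form a rational polytope $\Gamma(\Xi,H)$, which contains the independent coupling.

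Random variables $X$ on $\Xi$ and $Y$ on $H$ have the *same nested distribution*, written $X\simeq Y$, if $X(\xi)=Y(\eta)$ almost surely under some $\gamma\in\Gamma(\Xi,H)$; see [3,17] for equivalent descriptions. A functional $\rho$ on the random variables of all $N$-stage trees is *nested-invariant* if $X\simeq Y$ implies $\rho(X)=\rho(Y)$. This is called adapted law invariance in [5].

We need two constructions. The first is the standard gluing.

**Lemma 1** *For $\gamma\in\Gamma(\Xi,H)$ and $\gamma'\in\Gamma(H,Z)$, the measure $\gamma(\xi,\eta)\gamma'(\eta,\zeta)/\pi(\eta)$ has its $(\xi,\zeta)$-marginal in $\Gamma(\Xi,Z)$.*

*Proof* At stage $k$ draw $\eta_k$ from its transition law. Then draw $\xi_k$ from $\gamma(\cdot\mid\xi_{[k-1]},\eta_{[k]})$ and, independently, $\zeta_k$ from $\gamma'(\cdot\mid\eta_{[k]},\zeta_{[k-1]})$. By (2.1), multiplying these probabilities gives the stated measure. Also by (2.1), $\xi_k$ and $\zeta_k$ have their own transition laws given all three histories. This remains true when the history of $\eta$ is averaged out. □

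The second is a stagewise version of a familiar device, the averaging of conditionally independent copies.

**Lemma 2** *Let $Y$ be defined on $H$, let $\gamma\in\Gamma(\Xi,H)$ be rational, and put $\bar X(\xi)=E_\gamma[Y\mid\xi]$. For each $R$ there is a tree with scenarios $(\xi,\eta^1,\dots,\eta^R)$, in which $\xi$ has its original law, such that $Y^a=Y(\eta^a)$ satisfies $Y^a\simeq Y$ for every $a$, and*

$$E\Big[\Big(\sum\nolimits_a z(a)Y^a-\bar X\Big)^2\Big]\le\|z\|_2^2\,\mathrm{Var}\,Y\quad\text{for all probability vectors }z. \tag{2.2}$$

*Proof* At stage $k$ draw $\xi_k$ from its transition law. Then draw the $\eta^a_k$ independently from $\gamma(\cdot\mid\xi_{[k]},\eta^a_{[k-1]})$, and reveal all these outcomes together. Given the entire past, $\eta_k^a$ has law $\pi(\cdot\mid\eta^a_{[k-1]})$ by (2.1). Pairing a scenario with its component $\eta^a$ is therefore a bicausal coupling, so $Y^a\simeq Y$.

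The probability of a scenario is $\pi(\xi)\prod_a\gamma(\eta^a\mid\xi)$. Given $\xi$, the $Y^a$ are thus i.i.d. with mean $\bar X(\xi)$. The left side of (2.2) equals $\|z\|_2^2\,E[\mathrm{Var}_\gamma(Y\mid\xi)]$. □

## 3 Adapting the buffer to the flow of information

For $X$ on $\Xi$ and $Y$ on $H$, write $X\preceq Y$ if some $\gamma\in\Gamma(\Xi,H)$ gives $X\le E_\gamma[Y\mid\xi]$, that is,

$$\pi(\xi)X(\xi)\le\sum\nolimits_\eta\gamma(\xi,\eta)Y(\eta)\quad\text{for all }\xi. \tag{3.1}$$

For $N=1$ this is the coupling form of second-order dominance used in [11]. The relation is transitive by Lemma 1, because $\xi$ and $\zeta$ there are conditionally independent given $\eta$. It holds in both directions when $X\simeq Y$.

The *sequentially buffered probability of exceedance* is

$$\mathrm{sPOE}_\tau(Y)=\sup\{\mathrm{POE}_\tau(X)\mid X\preceq Y\}, \tag{3.2}$$

where $X$ may be defined on any $N$-stage tree. It is nested-invariant by transitivity.

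Rational points are dense in $\Gamma(\Xi,H)$, and strict inequalities survive small perturbations. Hence, whenever $p<\mathrm{sPOE}_\tau(Y)$, there are a tree $\Xi$, a rational $\gamma\in\Gamma(\Xi,H)$ and a rational $\delta>0$ such that

$$\mathrm{prob}\{\bar X>\tau+2\delta\}>p\quad\text{for }\bar X=E_\gamma[Y\mid\xi]. \tag{3.3}$$

The new quantity lies between the two sides of the Hardy–Littlewood maximal inequality for martingales [8].

**Proposition 1** *One has*

$$\mathrm{POE}_\tau(Y)\le\mathrm{prob}\Big\{\max_{0\le k\le N}E[Y\mid\eta_{[k]}]>\tau\Big\}\le\mathrm{sPOE}_\tau(Y)\le\mathrm{bPOE}_\tau(Y), \tag{3.4}$$

*and the last inequality is an equation when $N=1$.*

*Proof* The first inequality comes from $k=N$. For the second, let $\xi$ copy $\eta$ until $E[Y\mid\eta_{[k]}]$ first exceeds $\tau$, and have deterministic transitions afterward. This coupling is bicausal, and $E[Y\mid\xi]$ is the stopped conditional mean.

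For the third, let $\gamma$ satisfy (3.1) and suppose $B=\{X>\tau\}$ has probability $p>0$. Then $\mathrm{CVaR}_{1-p}(Y)\ge E_\gamma[Y\mid B]>\tau$, so $p\le\mathrm{bPOE}_\tau(Y)$.

When $N=1$ every coupling is bicausal. For rational $p\in(0,\mathrm{bPOE}_\tau(Y))$, take a tree with two scenarios and couple one of them, of probability $p$, with the upper $p$-tail of $Y$. The conditional mean there exceeds $\tau$. □

The characterization of bPOE in [13] has the following multistage counterpart.

**Theorem 1** *For every $Y$ and $\tau$, $\mathrm{sPOE}_\tau(Y)$ is the minimum of $\rho(Y)$ over all nested-invariant functionals $\rho\ge\mathrm{POE}_\tau$ that are quasi-convex on each tree.*

*Proof* Let $\rho$ be such a functional and let $p<\mathrm{sPOE}_\tau(Y)$. Apply Lemma 2 to the coupling in (3.3), and let $\bar Y$ be the average of $Y^1,\dots,Y^R$. By (2.2) and Chebyshev's inequality, $\mathrm{POE}_\tau(\bar Y)>p$ for large $R$. Hence

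$$p<\rho(\bar Y)\le\max_a\rho(Y^a)=\rho(Y).$$

For attainment, put $\rho(X)=\mathrm{sPOE}_\tau(Y)$ if $X\preceq Y$ and $\rho(X)=1$ otherwise. This functional is nested-invariant and majorizes $\mathrm{POE}_\tau$. It is quasi-convex because (2.1) and (3.1) are jointly linear in $(X,\gamma)$. □

The minimizing $\rho$ depends on $Y$. This is unavoidable, since sPOE itself will be seen in Sect. 5 not to be quasi-convex. To minimize sPOE we need a manageable family of convex bounds, like the family indexed by $\lambda$ in (1.2). We get one by reducing all failure events to finitely many shapes.

A *pattern* is a tree together with a set of marked scenarios. A tree with zero stages is a single point.

**Lemma 3** *For each $n\ge0$ and $\varepsilon>0$ there is a finite family $\mathcal T_n(\varepsilon)$ of $n$-stage patterns, one of them without marks, with the following property. For any event $B$ in any $n$-stage tree, some member of the family has marked probability at least $\mathrm{prob}(B)-\varepsilon$ and can be bicausally coupled with that tree so that marked scenarios are paired only with scenarios in $B$.*

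*Proof* For $n=0$ take a marked point and an unmarked point. For $n\ge1$, let $\mathcal T=\mathcal T_{n-1}(\varepsilon/2)$, with unmarked member $T_0$, and fix an integer $m\ge2|\mathcal T|/\varepsilon$. Let $\mathcal T_n(\varepsilon)$ consist of the patterns that first choose a member of $\mathcal T$, with probabilities that are multiples of $1/m$, and then follow it.

Given $B\subset\Xi$, induction assigns to the subtree below each $\xi_1$ a pattern $T(\xi_1)$ and a coupling. For $T\ne T_0$ let $q_T=\mathrm{prob}\{T(\xi_1)=T\}$ and $q_T'=\lfloor mq_T\rfloor/m$. When $T(\xi_1)=T\neq T_0$, choose $T$ with conditional probability $q'_T/q_T$ and continue with the assigned coupling. In all remaining cases choose $T_0$ and continue independently.

This is a bicausal coupling with a member of $\mathcal T_n(\varepsilon)$, and it pairs marked scenarios only with $B$. The marked probability is at least $\mathrm{prob}(B)-\varepsilon/2-|\mathcal T|/m$. □

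Fix $\varepsilon>0$. Let $\Omega$ consist of the sequences $\omega=(\omega_1,\dots,\omega_N)$ in which $\omega_1$ names a member of $\mathcal T_{N-1}(\varepsilon)$ and $(\omega_2,\dots,\omega_N)$ is one of its scenarios. Let $A\subset\Omega$ be the set of marked sequences. Both sets depend only on $N$ and $\varepsilon$.

The transition probabilities of $\Omega$ are specified except in the first stage, where we leave them free. Accordingly, let $\Gamma^*(\Xi)$ be the rational polytope of probability measures on $\Omega\times\Xi$ satisfying all the equations (2.1) except those that would prescribe the law of $\omega_1$. For $\lambda\in[0,\infty)^A$, extended by 0 outside $A$, define

$$G_{\lambda,\tau}(X)=\max_{\gamma\in\Gamma^*(\Xi)}E_\gamma\Big[\mathbf 1_A(\omega)\big(1+\lambda(\omega)(X(\xi)-\tau)\big)\Big]. \tag{3.5}$$

This is convex and nondecreasing in $X$. For $N=1$ it is exactly the expectation in (1.2).

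**Theorem 2** *For every $Y$, $\tau$ and $\delta>0$,*

$$\mathrm{sPOE}_\tau(Y)\le G_{\lambda,\tau}(Y)+\varepsilon\quad\text{for all }\lambda\ge0, \tag{3.6}$$

$$\min_{\lambda\in[0,1/\delta]^A}G_{\lambda,\tau+\delta}(Y)\le\mathrm{sPOE}_\tau(Y). \tag{3.7}$$

*Proof* Let $X\preceq Y$. Apply Lemma 3 to the event $\{X>\tau\}$ in the subtree below each $\xi_1$, and let $\omega_1$ name the pattern obtained. The resulting $\gamma\in\Gamma^*(\Xi)$ gives $A$ probability at least $\mathrm{POE}_\tau(X)-\varepsilon$, and under it $\omega\in A$ implies $X(\xi)>\tau$. Therefore

$$\mathrm{POE}_\tau(X)\le G_{\lambda,\tau}(X)+\varepsilon.$$

Next glue a maximizing vertex in (3.5) to a coupling that verifies $X\preceq Y$. By Lemma 1 this gives a member of $\Gamma^*(H)$. Conditional independence of $\omega$ and $\eta$ given $\xi$ yields $E[\lambda(\omega)X]\le E[\lambda(\omega)Y]$. Thus $G_{\lambda,\tau}(X)\le G_{\lambda,\tau}(Y)$, and (3.6) follows on taking the supremum over $X$.

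The expectation in (3.5) is affine in each of $\lambda$ and $\gamma$. By the minimax theorem we may therefore minimize first over $\lambda$ in (3.7). For fixed $\gamma$, with $X(\omega)=E_\gamma[Y\mid\omega]$, that minimum is

$$\sum_{\omega\in A}\Big[\gamma(\omega)+\frac1\delta\min\Big\{0,\sum_\eta\gamma(\omega,\eta)(Y(\eta)-\tau-\delta)\Big\}\Big]
=E_\gamma\Big[\mathbf 1_A\min\Big\{1,\frac{X-\tau}{\delta}\Big\}\Big].$$

The right side is at most $\mathrm{prob}\{X>\tau\}$. If $\gamma$ is rational, the scenarios of $\Omega$ having positive probability form a tree on which $X\preceq Y$, so the expression is at most $\mathrm{sPOE}_\tau(Y)$. The left side is continuous in $\gamma$, so this bound holds on all of $\Gamma^*(H)$. □

The maximum in (3.5) ties the scenarios together, but duality separates them again. A measure $\gamma\ge0$ belongs to $\Gamma^*(\Xi)$ exactly when its $\xi$-marginal is $\pi$ and $E_\gamma[h]=0$ for every function

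$$h(\omega,\xi)=\sum_{k=2}^N\big[u_k(\omega_{[k]},\xi_{[k-1]})+v_k(\omega_{[k-1]},\xi_{[k]})\big] \tag{3.8}$$

in which $u_k$ has mean zero under the transition law of $\omega_k$, and $v_k$ has mean zero under that of $\xi_k$. Linear programming duality, applied to the constraints $E_\gamma[h]=0$, gives an expectational form.

**Problem Reformulation** *For fixed $\lambda\ge0$, minimizing $G_{\lambda,\tau}(X_f(x(\cdot)))$ over $\mathcal C\cap\mathcal N$ is equivalent to the convex problem of minimizing*

$$E_\xi\Big[\max_{\omega\in\Omega}\Big\{\mathbf 1_A(\omega)\big(1+\lambda(\omega)(f(x(\xi),\xi)-\tau)\big)-h(\omega,\xi)\Big\}\Big] \tag{3.9}$$

*over $x(\cdot)\in\mathcal C\cap\mathcal N$ and $h$ as in (3.8).*

Regarded as a vector-valued function of $\xi$, $u_k$ is an additional stage-$k$ decision subject to linear constraints. The function $v_k$ ranges over the subspace of stage-$k$ martingale differences, onto which the orthogonal projection is $E[\,\cdot\mid\xi_{[k]}]-E[\,\cdot\mid\xi_{[k-1]}]$. Progressive hedging [21] can be run on (3.9) with this projection used for the $v_k$. It is then an instance of Spingarn's method [22], which converges for any subspace provided that a primal-dual solution pair exists. Such a pair always exists when the problem is linear.

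It remains to search over $\lambda$. Choose $D>0$ such that $|f(x(\xi),\xi)-\tau-\delta|\le D$ for all feasible policies and all scenarios.

**Algorithm, sPOE version** *For each $\lambda\in[0,1/\delta]^A$ whose coordinates are multiples of $\varepsilon/D$, solve (3.9) with threshold $\tau+\delta$. Return a policy $\bar x(\cdot)$ giving the lowest of the optimal values.*

**Theorem 3** *Under the assumptions of Sect. 2, the algorithm solves at most $(1+D/(\varepsilon\delta))^{|A|}$ convex problems, and its output satisfies*

$$\mathrm{POE}_{\tau+\delta}\big(X_f(\bar x(\cdot))\big)\le\mathrm{sPOE}_{\tau+\delta}\big(X_f(\bar x(\cdot))\big)\le\inf_{x(\cdot)\in\mathcal C\cap\mathcal N}\mathrm{sPOE}_\tau\big(X_f(x(\cdot))\big)+2\varepsilon. \tag{3.10}$$

*For linear problems with rational $\tau,\delta,D$, and with $N$ and rational $\varepsilon$ fixed, it can be executed in time polynomial in the input size and $D/\delta$.*

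*Proof* Take any feasible policy, with cost $Y$, and a minimizer $\lambda$ in (3.7). Rounding $\lambda$ down to the grid changes the integrand in (3.5) by at most $\varepsilon$. The lowest optimal value found is thus at most $\mathrm{sPOE}_\tau(Y)+\varepsilon$. Now apply (3.6), at threshold $\tau+\delta$, to the cost of $\bar x(\cdot)$. In the linear case each problem (3.9) is a linear program of polynomial size, to which a polynomial-time method can be applied. □

## 4 Why the buffer cannot be reduced further

Theorem 1 excludes smaller bounds that are quasi-convex and nested-invariant. Theorem 3 shows, however, that quasi-convexity isn't necessary for tractability, so a further argument is needed.

An instance of *Label Cover* is a bipartite graph with a map $\varphi_e:\{1,\dots,R\}\to\{1,\dots,R\}$ for each edge $e=(i,j)$. A labeling $\ell$ of the vertices satisfies $e$ if $\varphi_e(\ell(i))=\ell(j)$. We use the following consequence of [1,18]. *For each $\sigma>0$ there is an $R$ for which it is NP-hard to distinguish instances where some labeling satisfies every edge from instances where no labeling satisfies more than a fraction $\sigma$ of the edges.*

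**Theorem 4** *Fix a rational-valued $Y$ on an $N$-stage tree, and rational numbers $\tau$ and $p$ with $\mathrm{POE}_\tau(Y)\le p<\mathrm{sPOE}_\tau(Y)$. For some rational $\delta>0$ it is NP-hard to distinguish between the following cases, among linear $N$-stage problems whose feasible costs lie in $[\min Y,\max Y]$:*

(a) *some feasible policy has cost $\simeq Y$;*

(b) *every feasible policy has a cost with $\mathrm{POE}_{\tau+\delta}>p$.*

*On the other hand, in case* (a) *a single linear program yields a feasible policy whose cost has $\mathrm{POE}_\tau\le\mathrm{sPOE}_\tau(Y)$.*

*Proof* The last assertion follows by solving (2.1) and (3.1), with $X=X_f(x(\cdot))$, for $\gamma$ and $x(\cdot)\in\mathcal C\cap\mathcal N$.

For the hardness, take $\Xi,\gamma,\bar X,\delta$ from (3.3), and choose $\sigma>0$ with

$$\mathrm{prob}\{\bar X>\tau+2\delta\}-\sigma\delta^{-2}\,\mathrm{Var}\,Y>p. \tag{4.1}$$

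Let $R$ be the corresponding number of labels. All these objects are fixed independently of the Label Cover instance.

Given an instance, take the tree of Lemma 2 and add to its first-stage outcome an independent, uniformly distributed edge $e=(i,j)$. The number of scenarios is a constant times the number of edges. There is only a first-stage decision. It assigns to each vertex $i$ a probability vector $z_i$ on the labels, subject to

$$z_j(b)=\sum_{a:\,\varphi_e(a)=b}z_i(a)\quad\text{for all edges }e=(i,j)\text{ and labels }b. \tag{4.2}$$

In a scenario with edge $(i,j)$ the cost is $X=\sum_az_i(a)Y^a$.

Suppose a labeling $\ell$ satisfies every edge. The unit vectors at its labels satisfy (4.2) and give the cost $Y(\eta^{\ell(i)})$. For each value of $e$, the process $\eta^{\ell(i)}$ has the transition laws of $H$ given the entire past. Pairing a scenario with $\eta^{\ell(i)}$ is therefore bicausal, and (a) holds.

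Suppose instead that no labeling satisfies more than a fraction $\sigma$ of the edges, and let $z$ be feasible. Label the vertices independently according to their vectors. By (4.2), the edge $e=(i,j)$ is satisfied with probability

$$\sum\nolimits_az_i(a)\,z_j(\varphi_e(a))\ge\|z_i\|_2^2.$$

The average of $\|z_i\|_2^2$ over the edges is consequently at most $\sigma$. Then (2.2) gives $E[(X-\bar X)^2]\le\sigma\,\mathrm{Var}\,Y$. Chebyshev's inequality and (4.1) give (b).

Finally, the reduction tests (4.2) for feasibility. If the test fails, no labeling satisfies every edge, and it outputs instead the fixed problem on $\Xi$ whose only cost is $\bar X$. That problem satisfies (b). □

**Corollary** *Assume $\mathrm P\ne\mathrm{NP}$, and fix $N$ and a rational $\tau$. Let $\rho$ be nested-invariant. Suppose that, for every fixed cost bound and fixed rational $\varepsilon,\delta>0$, some polynomial-time algorithm finds in each linear $N$-stage problem obeying that bound a feasible policy with*

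$$\mathrm{POE}_{\tau+\delta}\big(X_f(\bar x(\cdot))\big)\le\inf_{x(\cdot)\in\mathcal C\cap\mathcal N}\rho\big(X_f(x(\cdot))\big)+\varepsilon.$$

*Then $\rho(Y)\ge\mathrm{sPOE}_\tau(Y)$ for every rational-valued $Y$. The functional $\mathrm{sPOE}_\tau$ itself admits such algorithms.*

*Proof* The problem whose only cost is $Y$ shows, as $\varepsilon,\delta\searrow0$, that $\rho(Y)\ge\mathrm{POE}_\tau(Y)$. If $\rho(Y)<\mathrm{sPOE}_\tau(Y)$, choose a rational $p$ strictly between them. Take $\varepsilon<p-\rho(Y)$ and $\delta$ as in Theorem 4. The output has $\mathrm{POE}_{\tau+\delta}<p$ in case (a) and $>p$ in case (b), so evaluating it distinguishes the cases. The last assertion is Theorem 3. □

No continuity, monotonicity or convexity of $\rho$ is assumed here.

## 5 Explicit calculations for two stages and for long horizons

When $N=2$, the shape of an event below a first-stage node is just its probability, and both tolerances in Theorem 2 can be removed. For each first-stage outcome $s$ of $H$ put

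$$c_p(s)=\mathrm{CVaR}_{1-p}(Y\mid\eta_1=s)-\tau,\qquad I=\{p\in(0,1]\mid c_p(s)>0\text{ for some }s\}.$$

Since $c_p(s)$ is nonincreasing in $p$, the set $I$ is empty or an interval with left endpoint 0.

**Theorem 5** *For $N=2$,*

$$\mathrm{sPOE}_\tau(Y)=\inf_{\lambda:\,I\to[0,\infty)}E\Big[\max\Big\{0,\ \sup_{p\in I}\,p\big(1+\lambda(p)\,c_p(\eta_1)\big)\Big\}\Big]. \tag{5.1}$$

*Proof* Let $X$ and $\gamma$ satisfy (3.1), and put $B=\{X>\tau\}$. Fix $\xi_1$ with $p=\mathrm{prob}(B\mid\xi_1)>0$. Given $(\xi_1,\eta_1)$, the event $B$ still has probability $p$, and $\eta_2$ has its own transition law. Hence

$$0<E_\gamma[(Y-\tau)\mathbf 1_B\mid\xi_1]\le p\,E_\gamma[c_p(\eta_1)\mid\xi_1].$$

It follows that $p\in I$ and $p\le E_\gamma[\,p(1+\lambda(p)c_p(\eta_1))\mid\xi_1]$. Averaging over $\xi_1$ proves "$\le$" in (5.1).

For the converse, let $J=I\cap\{1/m,2/m,\dots,1\}$. Let $L$ be the maximum of $\sum_{p\in J}\sum_sp\,\kappa(p,s)$ over $\kappa\ge0$ subject to

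$$\sum\nolimits_p\kappa(p,s)\le\pi(s)\ \text{ for all }s,\qquad \sum\nolimits_s\kappa(p,s)\,p\,c_p(s)\ge0\ \text{ for all }p\in J. \tag{5.2}$$

By linear programming duality there are $\lambda_p\ge0$ with

$$L=E\Big[\max\Big\{0,\max_{p\in J}p\big(1+\lambda_pc_p(\eta_1)\big)\Big\}\Big].$$

For $p\in I$ let $p'=\lfloor mp\rfloor/m$. Set $\lambda(p)=\lambda_{p'}p'/p$ if $p'>0$, and $\lambda(p)=0$ otherwise. Since $p\le p'+1/m$, and $c_p\le c_{p'}$ when $p'>0$, the right side of (5.1) is at most $L+1/m$.

It remains to show $L\le\mathrm{sPOE}_\tau(Y)$. By the definition of $I$, some feasible $\kappa$ satisfies the second group of inequalities in (5.2) strictly. Rational feasible points with that property therefore come arbitrarily close to the value $L$.

Given such a point, let $(\xi_1,\eta_1)=(p,s)$ with probability $\kappa(p,s)$, and assign the remaining mass to $\xi_1=0$. After $\xi_1=p\in J$, let $\xi_2=1$ have probability $p$ and be coupled with the upper $p$-tail of $Y$ given $\eta_1$. Otherwise let $\xi_2=0$. This coupling is bicausal, and $E[Y\mid\xi=(p,1)]>\tau$ by the strict inequalities. These scenarios have total probability $\sum p\,\kappa(p,s)$, so $L\le\mathrm{sPOE}_\tau(Y)$. Let $m\to\infty$. □

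If $\lambda(\cdot)$ is constant and $p$ ranges over all of $(0,1]$, the expectation in (5.1) becomes the one in (1.2). The second stage thus allows a separate multiplier for each conditional tail probability. We also have

$$E\big[\mathrm{bPOE}_\tau(Y\mid\eta_1)\big]\le\mathrm{sPOE}_\tau(Y)\le\max_s\,\mathrm{bPOE}_\tau(Y\mid\eta_1=s). \tag{5.3}$$

The upper bound is (5.1) with $\lambda\equiv0$. The lower bound comes from taking $\xi_1=\eta_1$ and using the one-stage construction of Proposition 1 below each node.

**Example: a costly buffer.** Let $\xi_1,\xi_2\in\{0,1\}$ be independent, each equal to 1 with rational probability $q\in(0,1/4]$. Take $\tau=0$, $M=(1-q)/q^2$, and a first-stage decision $x\in[0,1]$ with the following cost $X_x$.

| Scenario | $(1,1)$ | $(0,0)$ | $(0,1)$ | $(1,0)$ |
|---|---|---|---|---|
| Probability | $q^2$ | $(1-q)^2$ | $q(1-q)$ | $q(1-q)$ |
| Cost | $M$ | $2x-1$ | $-1-(M-1)x$ | $-M$ |

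The costs are listed in nonincreasing order. The upper tail with mean 0 consists of the first two scenarios and part or all of the third, so

$$\mathrm{bPOE}_0(X_x)=q^2+(1-q)^2+\frac{(1-q)\,[\,q+2(1-q)x\,]}{1+(M-1)x}.$$

The last term equals $q(1-q)$ at $x=0$ and strictly decreases, because $q(M-1)>2(1-q)$. The unique bPOE minimizer is therefore $x=1$, which fails with probability $q^2+(1-q)^2$.

At $x=0$ the conditional buffered probabilities are $2q$ and 0. By (5.3),

$$\mathrm{sPOE}_0(X_0)\le2q,\qquad\text{whereas}\qquad\mathrm{bPOE}_0(X_0)=1-q+q^2.$$

Every $x>1/2$ has $\mathrm{sPOE}_0(X_x)\ge q^2+(1-q)^2>2q$. Any sufficiently accurate sPOE minimizer thus has $x\le1/2$ and fails with probability $q^2$. The figures in Sect. 1 correspond to $q=0.01$.

**Remark** One might try to improve on [20] by making $\lambda$ a second-stage decision, which leads to the objective $E[\mathrm{bPOE}_\tau(X\mid\xi_1)]$. At $X_0$, with $\tau=0$, its value is $2q^2$. But $E[X_0\mid\xi_2=1]>0$, so an observer who sees only $\xi_2$ shows that $\mathrm{sPOE}_0(X_0)\ge q>2q^2$. By Theorem 4, minimizing that objective is NP-hard even to within some fixed additive error.

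**Example: failure of quasi-convexity.** On the same tree with $q=1/4$, let

$$Y_0=(1-\xi_1)(2\xi_2-1),\qquad Y_1=(2\xi_1-1)/4.$$

Then $\mathrm{sPOE}_0(Y_0)\le1/2$ by (5.3), and $\mathrm{sPOE}_0(Y_1)\le\mathrm{bPOE}_0(Y_1)=1/2$. Their average has conditional buffered probability 1 given $\xi_1=1$, and $2/5$ given $\xi_1=0$. By (5.3) its sPOE is at least $11/20$. In view of Theorem 1, for two stages there is no smallest quasi-convex nested-invariant upper bound on POE.

**Example: many small independent costs.** Let $Y_N=(\eta_1+\dots+\eta_N)/\sqrt N$, where the $\eta_k$ are i.i.d. with a fixed finitely supported law of mean 0 and variance 1. With $\Phi$ the standard normal distribution function,

$$\lim_{N\to\infty}\mathrm{sPOE}_\tau(Y_N)=2\Phi(-\tau)=2\lim_{N\to\infty}\mathrm{POE}_\tau(Y_N)\quad\text{for every }\tau>0. \tag{5.4}$$

The lower bound follows from (3.4), Donsker's theorem and the reflection principle. The upper bound is an extremal problem for martingales of the type considered in [7], and can be proved as follows.

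Under a bicausal coupling, the later components of $\xi$ are independent of $\eta_{[k]}$ given $\xi_{[k]}$. Hence $E[Y_N\mid\xi]=W_N$, where

$$W_k=(Z_1+\dots+Z_k)/\sqrt N,\qquad Z_k=E[\eta_k\mid\xi_{[k]}].$$

The $Z_k$ are uniformly bounded. Given $\xi_{[k-1]}$, they have mean 0 and second moment at most 1, by (2.1) and Jensen's inequality.

Fix $\theta>0$ and put $g(t,w)=2\Phi\big((w-\tau)/\sqrt{t+\theta}\big)$ for $t\in[0,1]$. This positive function has bounded derivatives and satisfies $g_t=\frac12g_{ww}$. It is convex in $w$ for $w\le\tau$, and at least 1 for $w\ge\tau$. On the event $W_{k-1}\le\tau$, Taylor's formula therefore gives

$$E\big[g(1-\tfrac kN,W_k)\mid\xi_{[k-1]}\big]\le g(1-\tfrac{k-1}N,W_{k-1})+O(N^{-3/2}),$$

uniformly over couplings. Stopping when $W_k$ first exceeds $\tau$ yields $\mathrm{prob}\{W_N>\tau\}\le g(1,0)+O(N^{-1/2})$. Letting $N\to\infty$ and then $\theta\searrow0$ proves (5.4).

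By comparison, $\mathrm{bPOE}_\tau(Y_N)$ tends to the normal value $\Phi(-b)$, where $\Phi'(b)/\Phi(-b)=\tau$. At a limiting failure probability of 1%, the buffered probability is about 2.58% and the sequentially buffered probability is 2%.
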